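# An Exact Worst-case Master Stability Condition for Interconnected Systems with Lattice-like or Tree-like Physical and Control Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies identical linear time-invariant subsystems that are coupled physically over one undirected network and controlled over another. The two Laplacians need not commute, so the closed loop does not split into modes. We determine, in the limit of large size, the largest growth rate that can result from relabeling the nodes of one network. Each network is assumed to have bounded degree and to converge locally either to a regular tree or to an amenable vertex-transitive graph whose spectrum is an interval. This includes rings, paths, grids and random regular graphs. If the Laplacian eigenvalues lie asymptotically within the limiting spectra, the worst growth rate converges to a number characterized by a frequency-dependent linear matrix inequality (LMI) of subsystem size. If that number is positive, every sufficiently large pair of networks in the given sequences has an exponentially unstable relabeling. For an autonomous leader and identical, stable, time-invariant uncertain coupling, the same test is necessary and sufficient for a size-independent guaranteed tracking cost over all networks with given spectral bounds. An example shows that the classical modal test can overestimate the admissible coupling strength by an arbitrarily large factor.

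**Keywords:** Large-scale systems, leader-follower tracking control, multiplex networks, master stability function, linear matrix inequalities.

## 1. Introduction

Much of the theory of synchronization rests on one reduction. When identical subsystems interact over a single undirected graph, diagonalizing its Laplacian leaves one small system for each eigenvalue. The resulting master stability condition is exact and does not depend on the number of subsystems (Pecora and Carroll, 1998; Fax and Murray, 2004).

Physically interconnected systems usually have two networks, since communication links need not follow the springs or power lines. Cheng and Ugrinovskii (2015) formulated guaranteed cost leader-follower tracking in this setting. Diagonalizing the control Laplacian leaves the modes coupled through the physical one. They bounded this coupling by integral quadratic constraints and obtained sufficient conditions that depend on the network size. This raises the question of what the exact counterpart of the master stability condition is for two networks.

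The available exact reductions need special structure. For non-scalar subsystems, Turan et al. (2020) assume that the Laplacians commute, and the explicit criteria of Ritchie (2026) make the same assumption. Simultaneous block diagonalization (Irving and Sorrentino, 2012) needs common invariant subspaces. The general formulation of del Genio et al. (2016) retains a coupled system whose size grows with the network. Multiplier methods give small tests (Massioni and Verhaegen, 2010; De Pasquale et al., 2020), but as sufficient conditions.

In robust control, the $(D,G)$-scalings of Fan et al. (1991) and related multipliers are known to become lossless when scalar parameters are replaced by arbitrary operators (Meinsma et al., 2000; Ball et al., 2014). Two prescribed graphs are far from arbitrary operators. The only remaining freedom is the finite choice of which node of one graph is which node of the other.

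The main contribution of this paper, Theorem 2, is that this freedom suffices. For large networks that look locally like a lattice or a regular tree, the worst relabeling is asymptotically as unstable as the worst pair of symmetric matrices with spectra in the same limiting intervals. The worst growth rate is therefore given by an LMI with one multiplier per network. The graphs are fixed in advance and may be of different kinds, such as a physical grid controlled over a Ramanujan graph of large girth. Theorem 3 gives the corresponding necessary and sufficient condition for guaranteed cost tracking.

The difficulty is to produce an unstable eigenvalue. The closed loop is not normal, so an approximate eigenvector proves only transient growth. For the same reason, norm approximation by permutation matrices (Lubotzky and Shalom, 2004; Bordenave and Collins, 2019) does not give the result. Those works also leave the graphs free to vary. We argue by contradiction, in three steps.

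1. If all relabelings are stable, a certain determinant has no zeros even for fractional matchings of the two networks. This step adapts the polynomial method of Chen et al. (2024).
2. Absence of zeros gives bounds that do not depend on the size of the matching.
3. These bounds are applied to matchings built from waves. On a tree a wave spreads over exponentially many nodes, and we use the symmetry of the Laplacians to control this spreading.

Section 2 formulates the problems and Section 3 states the results. Section 4 gives an algorithm, Section 5 an example, and Section 6 the conclusions. The proofs are in the Appendix.

## 2. Problem Formulation and Preliminaries

A prime denotes transposition and a star conjugate transposition. The spectral abscissa and spectral radius are $\alpha(\cdot)$ and $\rho(\cdot)$, and $\mathbf 1$ is the vector of ones.

### 2.1 Interconnection and communication graphs

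There are $N$ followers and a leader, numbered $0$. The control and physical graphs on the followers have symmetric nonnegative weights $a^c_{ij}$, $a^\phi_{ij}$ and Laplacians $\mathcal L^c$, $\mathcal L^\phi$. Follower $i$ observes the leader with weight $g_i\ge0$ and is acted on by it with weight $d_i\ge0$. Put

$$L_1=\mathcal L^c+\operatorname{diag}(g_i),\qquad L_2=\mathcal L^\phi+\operatorname{diag}(d_i).$$

A *relabeling* replaces $L_2$ by $PL_2P'$, where $P$ is a permutation matrix. It changes neither graph up to isomorphism.

We describe large networks by their local limits, in the sense of Benjamini and Schramm (2001). Distances refer to the graph of nonzero off-diagonal entries.

**Definition 1.** A *model* is a real symmetric matrix $\mathbb L$ on a countably infinite set, with a connected, locally finite graph, that is invariant under a transitive group of permutations. It is *amenable* if it has finite vertex sets whose edge boundary is arbitrarily small relative to their size. It is a *tree* if $\mathbb L=c_0I+c_1\mathbb A$, where $c_1\ne0$ and $\mathbb A$ is the adjacency matrix of the $d$-regular tree.

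**Definition 2.** Real symmetric $N\times N$ matrices $L^N$, with $N$ in an infinite set, *converge locally* to $\mathbb L$ if:

- their norms and degrees are bounded;
- for each $R$ and all but $o(N)$ vertices, the submatrix on the ball of radius $R$ about the vertex agrees with that of $\mathbb L$ under a bijection preserving the center.

Laplacians of $d$-dimensional grids and tori with growing sides converge to an amenable model with spectrum $[0,4d]$. Paths and rings are the case $d=1$. Laplacians of $d$-regular graphs of growing girth converge to a tree with spectrum $[d-2\sqrt{d-1},\,d+2\sqrt{d-1}]$.

By transitivity, a model has the same spectral measure $\nu$ at every vertex. Its support is the spectrum of $\mathbb L$. Comparing moments shows that the eigenvalue distributions of $L^N$ converge to $\nu$.

### 2.2 Problem formulation

The leader is autonomous, $\dot x_0=Ax_0$. The followers and the protocol are

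$$\dot x_i=Ax_i+B_1u_i+B_2\Big(\sum_j a^\phi_{ij}\varphi(x_j-x_i)+d_i\varphi(x_0-x_i)\Big),\tag{1}$$

$$u_i=-K\Big(\sum_j a^c_{ij}(x_j-x_i)+g_i(x_0-x_i)\Big).\tag{2}$$

**Assumption 1.** The coupling operator is the same on all edges and has the form

$$\dot\zeta=A_\varphi\zeta+B_\varphi y,\quad \zeta(0)=0,\qquad \varphi(y)=C_\varphi\zeta+D_\varphi y.$$

Its realization belongs to a compact set $\Xi$ of realizations of fixed order with $A_\varphi$ Hurwitz. Static couplings and one-point sets $\Xi$ are allowed.

Let $e_i=x_0-x_i$ and $Q,R>0$. We use the cost of Cheng and Ugrinovskii (2015),

$$\mathcal J=\int_0^\infty e'\big(L_1\otimes Q+L_1^2\otimes K'RK\big)e\,dt .\tag{3}$$

Fix intervals $[a_l,b_l]$ with $a_l<b_l$, $l=1,2$.

**Problem 1.** Characterize the gains $K$ for which $\mathcal J\le c\|e(0)\|^2$ holds with one constant $c$, for all $N$, all $\varphi\in\Xi$, and all networks with $\operatorname{spec}L_l\subset[a_l,b_l]$.

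**Problem 2.** For two given large networks and a given $\varphi$, find the largest closed-loop growth rate over all relabelings.

### 2.3 Associated matrix problem

Let $\zeta_i$ be the state of $\varphi$ driven by $e_i$, and let $v_i=(e_i,\zeta_i)\in\mathbb R^n$. By linearity, the closed loop is $\dot v=\mathcal A(L_1,L_2)v$, where

$$\mathcal A(X_1,X_2)=I\otimes E_0+X_1\otimes E_1+X_2\otimes E_2,\tag{4}$$

$$E_0=\begin{bmatrix}A&0\\B_\varphi&A_\varphi\end{bmatrix},\quad E_1=\begin{bmatrix}B_1K&0\\0&0\end{bmatrix},\quad E_2=-\begin{bmatrix}B_2D_\varphi&B_2C_\varphi\\0&0\end{bmatrix}.$$

Problem 2 asks for

$$\alpha_N=\max_P\ \alpha\big(\mathcal A(L_1^N,PL_2^NP')\big).$$

If $\mathbf 1$ is an eigenvector of both $L_l^N$, define $\alpha_N^\perp$ in the same way after restricting to $\mathbf 1^\perp$.

Let $\mathcal X$ be the set of pairs $X=(X_1,X_2)$ of real symmetric matrices, of any common size, with $\operatorname{spec}X_l\subset[a_l,b_l]$. Define

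$$\mathcal S=\bigcup_{X\in\mathcal X}\operatorname{spec}\mathcal A(X),\qquad \alpha^*=\sup_{s\in\mathcal S}\operatorname{Re}s .$$

The classical master stability test examines only the $1\times1$ pairs.

For a Hermitian form $\Psi$ on $\mathbb C^{3n}$, consider the following LMI in $Z_1,Z_2\in\mathbb C^{n\times n}$:

$$Z_l+Z_l^*\ge0,\qquad \Psi(v,y_1,y_2)-\sum_{l=1}^2\operatorname{Re}\,(y_l-a_lv)^*Z_l(b_lv-y_l)>0\tag{5}$$

for all $(v,y_1,y_2)\ne0$. The next lemma is a version of the known losslessness results cited in the Introduction.

**Lemma 1.** *The LMI (5) is feasible if and only if*

$$\sum_i\Psi\big(v_i,(X_1v)_i,(X_2v)_i\big)>0$$

*for all $X\in\mathcal X$ and all nonzero $v=(v_i)$, $v_i\in\mathbb C^n$. Here $(X_lv)_i=\sum_jX_l(i,j)v_j$.*

## 3. The Main Results

Theorems 1, 2 and 4 hold for arbitrary real $n\times n$ matrices $E_0,E_1,E_2$.

### 3.1 A stability condition of subsystem size

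Put $\Psi_s=\|(sI-E_0)v-E_1y_1-E_2y_2\|^2$.

**Theorem 1.**

1. *A point $s$ lies outside $\mathcal S$ if and only if (5) is feasible for $\Psi_s$.*
2. *Every point of $\mathcal S$ is attained by a pair of size $2n$. In particular, $\mathcal S$ is compact.*
3. *We have $\alpha^*<\sigma$ if and only if $\alpha(E_0+a_1E_1+a_2E_2)<\sigma$ and (5) is feasible for $\Psi_{\sigma+\mathrm i\omega}$ at every real $\omega$. In that case $\|e^{t\mathcal A(X)}\|\le Ce^{\sigma t}$ for $t\ge0$, with one constant $C$ for all $X\in\mathcal X$.*

### 3.2 Exactness on prescribed networks

The following theorem is the main result. It solves Problem 2 in the limit of large size.

**Theorem 2.** *For $l=1,2$, let $L_l^N$ converge locally to a model with spectrum $[a_l,b_l]$. Suppose that each model is amenable or a tree. Then*

$$\liminf_{N\to\infty}\alpha_N\ge\alpha^* .$$

*If, in addition, all eigenvalues of $L_l^N$ lie within $o(1)$ of $[a_l,b_l]$, then*

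$$\lim_{N\to\infty}\alpha_N=\alpha^* .$$

*If $\mathbf 1$ is an eigenvector of both matrices, both statements hold for $\alpha_N^\perp$, with the eigenvalue condition imposed only on $\mathbf 1^\perp$. All these statements also hold with the spectral radius in place of the spectral abscissa.*

Thus, if the LMI is infeasible at one point of the open right half-plane, then for every sufficiently large $N$ some relabeling of the given networks has an eigenvalue in that half-plane. No edge weight or subsystem parameter has to be perturbed.

**Remark 1.** Some homogeneity is needed. Diagonal matrices $L_l^N$ can have eigenvalues filling $[a_l,b_l]$, yet all their relabelings commute. They attain only the classical growth rate, which is smaller than $\alpha^*$ in the example of Section 5.

### 3.3 Necessary and sufficient conditions for guaranteed performance

Let $c(X)$ be the supremum of $\mathcal J/\|e(0)\|^2$ over $e(0)\ne0$ and $\varphi\in\Xi$, with $X$ in place of $(L_1,L_2)$. Put $c^*=\sup_{X\in\mathcal X}c(X)$. Let $\gamma_\varphi(\omega)$ be the infimum of those $\gamma>0$ for which (5) is feasible with

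$$\Psi=\gamma^2\Psi_{\mathrm i\omega}-\operatorname{Re}v^*\operatorname{diag}(Q,0)\,y_1-y_1^*\operatorname{diag}(K'RK,0)\,y_1 .$$

**Theorem 3.** *Let Assumption 1 hold, with $a_1>0$ and $a_2\ge0$.*

1. *A gain $K$ has the property in Problem 1 if and only if the test in Theorem 1(3) holds with $\sigma=0$ for every $\varphi\in\Xi$. The least constant is then*
$$c^*\le\sup_{\varphi\in\Xi}\frac1{2\pi}\int_{-\infty}^\infty\gamma_\varphi(\omega)^2\,d\omega<\infty .$$
2. *For networks converging locally to any two models with spectra $[a_l,b_l]$,*
$$\liminf_N\max_P\,c(L_1^N,PL_2^NP')\ge c^*,$$
*whether or not $c^*$ is finite.*
3. *Suppose also that each model is amenable or a tree, that $L_1^N>0$, and that $\alpha^*>0$ for some $\varphi\in\Xi$. Then, for every sufficiently large $N$, some relabeling and initial condition give $\mathcal J=\infty$.*

### 3.4 Further extensions

Without a leader, $g_i=d_i=0$, and the disagreement between the subsystems is governed by the restriction of (4) to $\mathbf 1^\perp$.

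**Corollary 1.** *Let each of the two unweighted graph sequences be one of the following:*

- *paths, rings, or grids or tori of fixed dimension with all sides growing;*
- *connected non-bipartite Ramanujan graphs of fixed degree and growing girth.*

*Then the worst synchronization exponent $\alpha_N^\perp$ converges to $\alpha^*$, computed with the intervals of Section 2.1. If either sequence, or both, instead consists of uniformly random $d$-regular graphs, $d\ge3$, the convergence holds in probability.*

Such Ramanujan graphs were constructed by Lubotzky et al. (1988). The spectral radius form of Theorem 2 gives the same conclusion in discrete time, which is the setting of Turan et al. (2020).

## 4. The Computational Algorithm

Let $\delta(s)$ be the infimum, over $X\in\mathcal X$, of the least singular value of $sI-\mathcal A(X)$. By Lemma 1,

$$\delta(s)^2=\sup\{t:\ \text{(5) is feasible for }\Psi_s-t\|v\|^2\}.\tag{6}$$

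This is a semidefinite program whose size depends only on $n$. To test whether $\alpha^*<\sigma$:

- Check that $\alpha(E_0+a_1E_1+a_2E_2)<\sigma$.
- Starting from $\omega_0=0$, use (6) to compute $\omega_{k+1}=\omega_k+\delta(\sigma+\mathrm i\omega_k)$.
- Accept when $\omega_k>\|E_0\|+\sum_l\max(|a_l|,|b_l|)\|E_l\|$.

**Theorem 4.** *The procedure accepts after finitely many steps if and only if $\alpha^*<\sigma$.*

## 5. Example

Consider linearized pendulums with actuator lag on two $d$-regular graphs, with $g_i=1$ and $d_i=0$. The state is $(\vartheta,\dot\vartheta,f)$. For $c,k_0>0$, take

$$A=\begin{bmatrix}0&1&0\\-1&-c&dk_0\\(d+1)/c&0&-1/c\end{bmatrix},\quad B_1=\begin{bmatrix}0\\0\\1/c\end{bmatrix},\quad B_2=\begin{bmatrix}0\\1\\0\end{bmatrix},$$

with $K=[-1\ \ 0\ \ 0]$ and $\varphi(y)=k_0y_3$. The matrices $Y_1=(d+1)I-L_1$ and $Y_2=dI-L_2$ are the two adjacency matrices. The tracking errors satisfy

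$$\ddot\vartheta+c\dot\vartheta+\vartheta=k_0Y_2f,\qquad c\dot f+f=Y_1\vartheta .$$

Hence $s$ is an eigenvalue exactly when

$$p(s):=(s^2+cs+1)(cs+1)\in k_0\operatorname{spec}(Y_2Y_1).$$

Use the spectral intervals of the tree, $\|Y_l\|\le2\sqrt{d-1}$, and put $\bar k=4(d-1)k_0$.

For scalar $Y_l$, the product $k_0Y_2Y_1$ fills $[-\bar k,\bar k]$. By the Routh–Hurwitz criterion, the classical test holds exactly when $\bar k<1$.

A product of two plane reflections is an arbitrary rotation. For matrices $Y_l$, the eigenvalues of $k_0Y_2Y_1$ therefore fill the disc of radius $\bar k$. Thus $\mathcal S=\{s:|p(s)|\le\bar k\}$, and

$$\alpha^*<0\iff \bar k<\min_\omega|p(\mathrm i\omega)|.$$

This minimum is at most $|p(\mathrm i)|=c\sqrt{1+c^2}$, so the ratio of the two thresholds is unbounded as $c\to0$. Above the smaller threshold $\alpha^*>0$. Theorem 2 then gives relabelings that are unstable on $\mathbf 1^\perp$ for any two $d$-regular sequences of growing girth.

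For rings ($d=2$) and $c=0.1$, the thresholds are:

| Test | Threshold for $k_0$ |
|---|---|
| Classical modal test | $0.25$ |
| Theorems 1 and 2 | $\approx0.0251$ |

At $k_0=0.2$, five followers already show the effect. Take the rings $1,2,3,4,5$ and $1,2,3,5,4$. On vectors $(x,0,-x,y,-y)$, the product $Y_2Y_1$ acts by $(x,y)\mapsto(-x-y,x)$, with eigenvalues $e^{\pm2\pi\mathrm i/3}$. The closed loop has eigenvalues near $0.037\pm1.042\,\mathrm i$, although it is stable when the two rings coincide.

## 6. Conclusions

For large lattice-like or tree-like networks without outlying eigenvalues, the worst growth rate over relabelings depends only on the two spectral intervals. It is obtained by giving the master stability function matrix arguments, and it is characterized by an LMI of subsystem size. The same LMI decides whether a protocol has a size-independent guaranteed cost.

The proof gives no rate of convergence in $N$. For nonamenable models other than regular trees, we prove the cost statement of Theorem 3(2), while the eigenvalue statement remains open. Time-varying coupling and physical action of the followers on the leader, both allowed by Cheng and Ugrinovskii (2015), are not covered. The test is convex for a given $K$, and we do not claim that the search over $K$ is convex.

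## 7. Appendix

### 7.1 Proof of Lemma 1

Substitute $y_l=(X_lv)_i$ in (5) and sum over $i$. The $l$th multiplier term becomes

$$v^*\Big((X_l-a_lI)(b_lI-X_l)\otimes\tfrac12(Z_l+Z_l^*)\Big)v\ge0 .$$

This proves one direction.

Suppose that (5) is infeasible. Separate its convex set of forms from the positive definite cone, and factor the separating positive semidefinite matrix. This gives triples $(v_i,y_{1i},y_{2i})$, not all zero, over which $\Psi$ has nonpositive sum and every multiplier term has nonnegative sum.

Collect these vectors as the columns of matrices $\mathbf v,\mathbf y_l$, and put $\mathbf u_l=(2\mathbf y_l-(a_l+b_l)\mathbf v)/(b_l-a_l)$. Then

$$\operatorname{Re}\operatorname{tr}Z(\mathbf v-\mathbf u_l)(\mathbf v+\mathbf u_l)^*\ge0\quad\text{whenever }Z+Z^*\ge0 .$$

Hence $\mathbf v\mathbf u_l^*$ is Hermitian and $\mathbf u_l\mathbf u_l^*\le\mathbf v\mathbf v^*$. In particular $\mathbf v\ne0$, and $\mathbf v^*x\mapsto\mathbf u_l^*x$ is a symmetric contraction on a subspace.

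By Krein's extension theorem, such a map extends to a Hermitian contraction of the whole space. Thus $y_{li}=(X_lv)_i$ for Hermitian $X_l$ with spectrum in $[a_l,b_l]$. Finally, one fixed unitary transformation makes both matrices $X_l\oplus\overline{X_l}$ real symmetric, and it preserves the sum of $\Psi$. ∎

### 7.2 Proof of Theorem 1

Part 1 is Lemma 1 applied to $\Psi_s$.

For part 2, write an eigenvector as a matrix $Y$ with $n$ columns, so that $sY=YE_0'+\sum_lX_lYE_l'$. This equation survives compression of the $X_l$ to the real span of the real and imaginary parts of the columns. Pad the compressions with $a_lI$ to size $2n$.

For part 3, the pairs of a given size form a convex set containing $(a_1I,a_2I)$. By part 1, feasibility on the line $\operatorname{Re}s=\sigma$ prevents eigenvalues from crossing it. Together with compactness of $\mathcal S$, this gives the equivalence.

The function $\delta$ in (6) is 1-Lipschitz. It is positive outside $\mathcal S$ because (5) is strict. The resolvents are therefore uniformly bounded on a contour enclosing $\mathcal S$ in $\operatorname{Re}s\le\sigma$. Cauchy's formula gives the exponential bound. ∎

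### 7.3 Proof of Theorem 2

The upper bounds follow from Theorem 1(2), applied to slightly larger intervals, and continuity of eigenvalues.

If $\|Y\|\le b<c$, then

$$\alpha(Y)\le\rho(cI+Y)-c\le\alpha(Y)+\frac{b^2}{2(c-b)}.$$

Since $E_0$ can be replaced by $E_0+cI$, it suffices to prove the lower bound for the spectral radius.

Assume, then, that for some $r>0$ and infinitely many $N$, every relabeling has spectral radius at most $r$. In the restricted case this is assumed only on $\mathbf 1^\perp$. We must show that $\rho(\mathcal A(X))\le r$ for every $X\in\mathcal X$. The eigenvalues associated with $\mathbf 1$ do not depend on $P$, so in both cases

$$\big|\operatorname{tr}\mathcal A(L_1^N,PL_2^NP')^q-\operatorname{tr}\mathcal A(L_1^N,P_0L_2^NP_0')^q\big|\le2nNr^q\tag{7}$$

for these $N$ and all $P,P_0,q$.

Write $\mathbb D=\{|z|<1/r\}$, and let $[z^q]$ denote a Taylor coefficient at $0$. We use Markov's inequality: a real polynomial $f$ of degree at most $m$ on an interval of length $\ell$ satisfies $\max|f'|\le2m^2\ell^{-1}\max|f|$. It has the following consequence.

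**(M)** If $|f|\le B$ on a set within distance $\ell/(4m^2)$ of every point of the interval, then $\max|f|\le2B$ and $\max|f'|\le4m^2B/\ell$.

#### Step 1. Factoring the characteristic polynomial

Let $\nu_l$ be the spectral measure of the model $\mathbb L_l$. For $n\times n$ matrices $\Omega_l$ near $I$, put $G_l=\int(\Omega_l-z\lambda E_l)^{-1}d\nu_l(\lambda)$. Consider

$$\Omega_1=I-zE_0+G_2^{-1}-\Omega_2,\qquad \Omega_2=I-zE_0+G_1^{-1}-\Omega_1 .$$

These are the subordination equations of free probability; see Belinschi et al. (2017). We need only their local solution. At $z=0$ the right sides are identically $I$, so the implicit function theorem gives analytic solutions $\Omega_l(z)$ with real coefficients. The equations imply $G_1=G_2=:G$. Define

$$\Gamma_l(\lambda)=(\Omega_l-z\lambda E_l)^{-1}G^{-1}-I .$$

This series vanishes at $z=0$. Its coefficient $[z^q]\Gamma_l$ is a matrix polynomial in $\lambda$ of degree at most $q$, with $\nu_l$-mean zero. The $n\times n$ blocks of $\Gamma_l(\mathbb L_l)$ therefore satisfy

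$$\Gamma_l(x,x)=0,\qquad \Gamma_l(x,y)=\Gamma_l(y,x),\qquad [z^q]\Gamma_l(x,y)=0\ \text{ if }\operatorname{dist}(x,y)>q .\tag{8}$$

Expanding the inverse also gives $\sum_y\|[z^q]\Gamma_l(x,y)\|\le C^q$.

For any symmetric pair $X$, write $\Gamma_l=\Gamma_l(X_l)$ and omit Kronecker factors. Then

$$\begin{aligned}I-z\mathcal A(X)&=G^{-1}\big[(I+\Gamma_1)^{-1}+(I+\Gamma_2)^{-1}-I\big]\\&=G^{-1}(I+\Gamma_1)^{-1}(I-\Gamma_1\Gamma_2)(I+\Gamma_2)^{-1}.\end{aligned}$$

Consequently, near $z=0$,

$$\det(I-z\mathcal A(X))=\Upsilon(z)\det\big(I-\Gamma_1(X_1)\Gamma_2(X_2)\big),\tag{9}$$

where $\Upsilon(0)=1$ and $\Upsilon$ depends only on the eigenvalues of $X_1$ and $X_2$.

Call the vertices of network $l$, or of its model, *$l$-sites*. Fix a finite set $F_l$ of sites of each model, called a *tile*. On a finite disjoint union $V_l$ of copies of $F_l$, let $\Gamma_l$ be block diagonal, with each block the restriction of $\Gamma_l(\mathbb L_l)$ to $F_l$. For a real $V_1\times V_2$ matrix $J$, put

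$$D(J)=\det(I-\Gamma_1J\Gamma_2J'),\qquad \Phi_q(J)=-[z^q]\log D(J).$$

Expanding the logarithm gives

$$\Phi_q(J)=\sum_{1\le k\le q/2}\frac1k\sum_{(x_i,y_i)}\ \prod_{i=1}^{2k}J(x_i,y_i)\ [z^q]\operatorname{tr}\big[\Gamma_1(x_{2k},x_1)\Gamma_2(y_1,y_2)\Gamma_1(x_2,x_3)\cdots\Gamma_2(y_{2k-1},y_{2k})\big].\tag{10}$$

We use the same notation for a relabeling $J=P$ of the actual networks, with $\Gamma_l=\Gamma_l(L_l^N)$. By (7) and (9),

$$|\Phi_q(P)-\Phi_q(P_0)|\le2nNr^q/q .\tag{11}$$

#### Step 2. Inserting a finite matching

**Lemma 2.** *Let $M$ be the $0$–$1$ matrix of a partial matching between at most $p$ copies of $F_1$ and at most $p$ copies of $F_2$. Then $|\Phi_q(M)|\le Cpq\,r^q$, where $C$ is independent of $p$, $q$ and $M$.*

*Proof.* Let the tiles lie in balls of radius $R$. Fix $p$ and $q$, and take $N$ large. A relabeling is a perfect matching of sites, and we call its pairs *agents*.

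A *hop* joins two distinct agents at distance at most $q$ in one network. A *chain* is a sequence of at most $q$ hops that alternate between the networks. A *cycle* is a cyclic sequence of $2k\le q+1$ distinct agents in which consecutive agents are within distance $2q+2R$, alternately in the two networks.

For a uniformly random relabeling, the expected number of cycles is bounded in $N$. Indeed, there are $O(N^{2k})$ choices of sites, and each is matched as required with probability $O(N^{-2k})$. Choose $P_0$ with a bounded number of cycles. Unless a network is specified, distances now refer to the union of the two graphs under $P_0$.

Call an agent *clean* if every agent within distance $q^2+R$ of it lies on no cycle and has the model $(q+R)$-ball in both networks. All but $o(N)$ agents are clean. Greedily choose at least $c_0N$ clean centers at mutual distances greater than $2R$, where $c_0>0$ does not depend on $p$ or $q$. From them, greedily form at least $c_0N/(4p)$ disjoint groups of $2p$ centers, with mutual distances greater than $q^2+2R$ inside each group.

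In each group, place copies of $F_1$ in network 1 around $p$ centers, and copies of $F_2$ in network 2 around the others. All these copies occupy disjoint sets of agents.

We claim that *a chain with both ends in one copy of $F_l$ is a single hop in network $l$.* Suppose not, and delete its first and last hops if they lie in network $l$. The resulting chain starts and ends in one network, and its ends are within $2q+2R$ in the other. Take a shortest subchain with this property. It cannot repeat an agent. Otherwise it would contain a closed subchain, and deleting one end hop (for even length) or both end hops (for odd length) would give a shorter subchain with the property. It is therefore a cycle, which contradicts cleanliness.

To *activate* a group, do the following for every pair $(x,y)$ of $M$, placed on the copies in that group. Match $x$ to $y$, and match their two former partners to each other. We show that activating one group changes $\Phi_q$ by exactly $\Phi_q(M)$.

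By (8) and cleanliness, a nonzero term of (10) that contains a removed or new pair has distinct consecutive pairs. The claim shows that no such term contains a removed pair. Cut a term containing new pairs at those pairs. Each piece is a chain for $P_0$ with its ends in copies belonging to the group. By the spacing of the copies and the claim, it is a single hop inside one copy, in that copy's own network. The term therefore uses only pairs of $M$, and these terms sum to $\Phi_q(M)$.

Now activate the groups independently with probability $t$. The expectation of $\Phi_q(P)-\Phi_q(P_0)$ is a polynomial in $t$ of degree at most $q$, bounded on $[0,1]$ by (11). Its derivative at $0$ is the number of groups times $\Phi_q(M)$. Markov's inequality gives $|\Phi_q(M)|\le16npq\,r^q/c_0$. ∎

#### Step 3. Fractional matchings

Call $J$ *admissible* if it is entrywise nonnegative and there are positive *masses* $\kappa_l$ on $V_l$, constant on each copy of a tile, such that entrywise

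$$J\sqrt{\kappa_2}\le\sqrt{\kappa_1},\qquad J'\sqrt{\kappa_1}\le\sqrt{\kappa_2}.$$

**Lemma 3.** *For every real $J$, the function $D(J)$ extends analytically to $\mathbb D$. If $J$ is admissible, it has no zeros there.*

*Proof.* First let $J\ge0$ be rational, with row and column sums at most one. Let $p_0$ be a common denominator, and let $p>q$ be a multiple of $p_0$. Take $p$ copies of each $V_l$, called *sheets*. The *color* of a site is the corresponding element of $V_l$. Choose uniformly a partial matching $M$ with exactly $pJ(a,b)$ pairs of colors $(a,b)$.

Classify the terms of (10) by their colors and by which sheets coincide, as in the counting method of Nica (1994). By (8), we may discard terms that enter and leave a sheet at the same site. Each remaining class defines a connected multigraph, whose vertices are the sheets used and whose edges are the distinct pairs used. Suppose it has $u_l$ sheets of network $l$ and $e_{ab}$ edges of colors $(a,b)$. The expected number of terms of this class present in $M$ is

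$$(p)_{u_1}(p)_{u_2}\frac{\prod_{a,b}(pJ(a,b))_{e_{ab}}}{\prod_a(p)_{e_{a\cdot}}\prod_b(p)_{e_{\cdot b}}}.\tag{12}$$

Here $(x)_j$ is a falling factorial and a dot denotes summation over an index.

The term follows a closed walk that never immediately reverses an edge. Hence the multigraph has minimum degree at least two, and $u_1+u_2\le\sum e_{ab}\le q$. As $p\to\infty$, (12) tends to zero unless the multigraph is a cycle. In that case the walk goes around it some number $j$ of times, and (12) tends to $\prod J(a,b)^{e_{ab}}$. Let $S_j$ be the total limiting contribution of these classes to $\mathbb E\Phi_q(M)$. The classes with $j=1$ are those in which all sheets are distinct, so $S_1=\Phi_q(J)$.

To isolate $S_1$, take a random $m$-fold cover $M_m$ of $M$, for $1\le m\le q$. Each sheet is replaced by $m$ copies, and each pair is lifted by an independent uniform permutation of the copies. This multiplies (12) by a factor independent of $p$. For a cycle traversed $j$ times, the factor is the expected number of fixed points of the $j$th power of a uniform permutation of $m$ points. That is the number of divisors of $j$ not exceeding $m$.

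Thus $\mathbb E\Phi_q(M_m)=f_m(1/p)$ for a rational function $f_m$. With $f_0=0$ and the Möbius function $\mu$,

$$f_m(0)-f_{m-1}(0)=\sum_{j:\ m\mid j}S_j,\qquad \Phi_q(J)=\sum_{m=1}^q\mu(m)\big(f_m(0)-f_{m-1}(0)\big).\tag{13}$$

By (12), the function

$$t\,f_m(t)\prod_{i=1}^q(1-it)^{2q}$$

is a polynomial of degree at most $5q^2$, with derivative $f_m(0)$ at $0$. Lemma 2 bounds it by $Cq^2r^q$ at the points $t=1/(p_0i)$, $i\ge100q^4$. Applying (M) on $[0,1/(100p_0q^4)]$ gives $|f_m(0)|\le Cq^{10}r^q$, with $C$ independent of $q$ and $m$. By (13), the series $\log D(J)$ converges on $\mathbb D$.

The function $D(J)$ is a polynomial in the entries of $J$. By interpolation, its coefficients are linear combinations of its values at the rational matrices just treated. They are therefore analytic on $\mathbb D$, which proves the first assertion. Since $D(J)=1$ at $z=0$, Hurwitz's theorem removes the rationality assumption from the absence of zeros.

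Next let $J$ be admissible with integer masses. Replicate each copy of a tile according to its mass. Give each pair of replicas of $a$ and $b$ the entry $J(a,b)/\sqrt{\kappa_1(a)\kappa_2(b)}$. The new matrix has row and column sums at most one, and it has the same function $D$.

Rational masses reduce to integer masses by a common scaling. For real masses, $(1-\varepsilon)J$ is admissible with nearby rational masses. Hurwitz's theorem then completes the proof. ∎

#### Step 4. Bounds from the absence of zeros

The constants obtained so far depend on the tiles. The next lemma, an elementary normal family argument, removes this dependence.

**Lemma 4.** *Let $d(z,t)=\prod_{i=1}^m(1-t\tau_i(z))$ have coefficients analytic on $\mathbb D$, with $d(0,t)=1$. Suppose that $d\ne0$ on $\mathbb D\times[0,t_0]$. Then, for $r_1>r$,*

$$|\tau_i(z)|\le C/t_0\qquad(|z|\le1/r_1),$$

*where $C$ depends only on $m$ and $r_1/r$. If $f$ is analytic on $\mathbb D$ and equals a sum $\sum_i\pm\tau_i(z)$ at every point near $0$, then $|[z^q]f|\le mC\,r_1^q/t_0$.*

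*Proof.* Take the continuous logarithm of $d$ that vanishes at $t=0$. As $t$ varies, each factor moves along a segment avoiding the origin. Hence $|\operatorname{Im}\log d|\le m\pi$. The Borel–Carathéodory inequality bounds $|d|$ for $|z|\le1/r_1$ and $0\le t\le t_0$. This bounds the coefficients of the polynomial $t\mapsto d(z,t_0t)$, and hence the numbers $t_0\tau_i$.

The product of $f-\sum_i\pm\tau_i$ over all choices of signs is symmetric in the $\tau_i$, so it is analytic. It vanishes near $0$ and therefore on $\mathbb D$. Thus $|f|\le\sum_i|\tau_i|$ on $\mathbb D$, and Cauchy's estimate applies. ∎

#### Step 5. Waves with a common amplitude

The assumption that each model is amenable or a tree is used only here.

**Lemma 5.** *Let $\mathbb L$ be amenable or a tree. Put $\beta=1$ in the first case and $\beta=d-1$ in the second. Let $X$ be a real symmetric $k\times k$ matrix with spectrum in that of $\mathbb L$. There is a sequence of tiles $F$, with functions $\chi:F\to\mathbb Z$, $w:F\to(0,\infty)$ and real matrices $U(x)$ having $k$ rows, such that:*

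1. *$|\chi(x)-\chi(y)|\le\operatorname{dist}(x,y)$, $\ \sum_xw(x)^2=1$, and $w(x)^2\beta^{\chi(x)}$ is constant on $F$.*
2. *$U(x)U(x)'=I$, and every $U(x)U(y)'$ is symmetric.*
3. *For every polynomial $f$,*
$$\sum_{x,y\in F}w(x)w(y)\,f(\mathbb L)(x,y)\,U(x)U(y)'\longrightarrow f(X).$$

*Proof.* Write $X=O\operatorname{diag}(\lambda_1,\dots,\lambda_k)O'$ with $O$ orthogonal. We construct unit row vectors $u_i(x)$ such that $(\mathbb L-\lambda_i)(wu_i)$ has arbitrarily small $\ell^2$ norm, where $wu_i$ is extended by zero outside $F$. Then $U(x)=O\operatorname{blockdiag}(u_1(x),\dots,u_k(x))$ has properties 2 and 3.

In the amenable case, choose real polynomials $f_i$ with

$$\int f_i^2\,d\nu=1,\qquad\int(\lambda-\lambda_i)^2f_i^2\,d\nu\le\varepsilon^2 .\tag{14}$$

They exist because $\lambda_i\in\operatorname{supp}\nu$. Take $F$ with small relative boundary, $\chi=0$ and $w^2=1/|F|$. Let $u_i(x)$ be row $x$ of $f_i(\mathbb L)$; only finitely many columns occur. The squared error is at most $\varepsilon^2+O(|\partial F|/|F|)$.

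For the tree, fix a root and one of its neighbors as its parent. Let $F$ consist of generations $0,\dots,R-1$ of descendants of the root. Let $\chi$ be the generation and $w^2=\beta^{-\chi}/R$. Write $\lambda_i=c_0+2c_1\sqrt\beta\cos\vartheta_i$, and put

$$u_i=(\cos\chi\vartheta_i,\ \sin\chi\vartheta_i).$$

The eigenvalue equation holds except at the parent and in generations $0$, $R-1$ and $R$. The squared error is $O(1/R)$. ∎

#### Step 6. Passing to arbitrary symmetric pairs

**Lemma 6.** *For every $X\in\mathcal X$, the function $\det(I-\Gamma_1(X_1)\Gamma_2(X_2))$ extends analytically to $\mathbb D$ without zeros.*

*Proof.* Let $X$ have size $k$, and fix $r_1>r$, $q\ge1$ and $\theta\in[0,1)$. For each $X_l$ take data $F_l,\chi_l,w_l,U_l,\beta_l$ from Lemma 5. In this proof, constants $C$ do not depend on $q$, on $\theta$, on these tiles, or on the partition chosen next.

*Construction of admissible matrices.* Give $\mathbb R^k$ the standard Gaussian measure, and partition it into finitely many cells of positive measure. Let $\mathcal H\subset L^2$ be the space of step functions, with orthogonal projection $\Pi$. Let $\psi=\Pi(\xi1_{\{|\xi|\le q\}})$, where $\xi$ is the coordinate vector. Then $|\psi|\le q$ and $\mathbb E\psi=0$. Define operators on $\mathcal H$ by

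$$T_\theta f=\theta f+(1-\theta)\mathbb Ef,\qquad \Delta f=\sum_{i=1}^k\psi_i\,\mathbb E[\psi_if].$$

For $0\le t\le t_0:=(1-\theta)/q^2$, the operator $T_\theta+t\Delta$ is symmetric, preserves positivity, and fixes the constants.

Let $\eta$ be a standard Gaussian vector of the dimension required by $U_l$. Each $U_l(x)\eta$ is standard Gaussian in $\mathbb R^k$. A *type* is a list of the cells containing $U_l(x)\eta$, $x\in F_l$, that occurs with positive probability.

Fix a finite set $\Lambda\subset\mathbb Z^2$ of *heights*. Let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb Z^2$, and write $\beta^h=\beta_1^{h_1}\beta_2^{h_2}$. Form $V_l$ from one copy of $F_l$ for each type and each offset $u\in\mathbb Z^2$. In that copy, give the site $x$ the height and mass

$$h=u+\chi_l(x)\mathbf e_l,\qquad \kappa_l=\beta^h\,w_l(x)^2\,\Pr(\text{type}).$$

Keep only the finitely many copies having a site with height in $\Lambda$. By Lemma 5(1), the mass is constant on each copy. In both networks, the sites at height $h\in\Lambda$ have total mass $\beta^h$, and this mass is distributed over the cells according to the Gaussian measure.

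We therefore have isometries $\iota_l:\mathbb R^\Lambda\otimes\mathcal H\to\mathbb R^{V_l}$. The image of $(f_h)$ takes the value $\sqrt{\kappa_l/\beta^h}\,f_h(\text{cell})$ at a site of height $h\in\Lambda$, and zero at other sites.

Let $T$ be block diagonal over $\Lambda$, with blocks $T_\theta$ or $T_\theta+t\Delta$, where $0\le t\le t_0$. Then $J=\iota_1T\iota_2'$ is admissible. It is nonnegative, and it maps $\sqrt{\kappa_2}$ to the restriction of $\sqrt{\kappa_1}$ to heights in $\Lambda$. The corresponding statement holds for $J'$.

*Reflection symmetry.* The $(h,h')$ block of $\widehat\Gamma_l=\iota_l'\Gamma_l\iota_l$ is

$$\sum_{x,y:\ (\chi_l(y)-\chi_l(x))\mathbf e_l=h'-h}w_l(x)w_l(y)\ C_{xy}\otimes\Gamma_l(x,y),\tag{15}$$

where $\langle f,C_{xy}g\rangle=\mathbb E[f(U_l(x)\eta)\,g(U_l(y)\eta)]$. By Lemma 5(2), these two Gaussian vectors are exchangeable, so $C_{xy}=C_{yx}$. Together with (8), this shows that (15) is an even function of $h'-h$.

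For a symmetric operator $Y$, write $Y^\sharp=\left[\begin{smallmatrix}0&Y\\Y&0\end{smallmatrix}\right]\otimes I_n$. Put $\mathcal G=\operatorname{diag}(\widehat\Gamma_1,\widehat\Gamma_2)$. For every symmetric $T$,

$$D(\iota_1T\iota_2')=\det(I-T^\sharp\mathcal G).$$

Let $W(h,h')$ be the height blocks of

$$W=\Delta^\sharp\mathcal G(I-T_\theta^\sharp\mathcal G)^{-1},$$

where $\Delta$ and $T_\theta$ act at every height.

Fix $j\in\mathbb Z^2\setminus\{0\}$, and choose $\Lambda=\{h:|h|_1\le q\text{ or }|h-j|_1\le q\}$. The reflection $h\mapsto j-h$ preserves $\Lambda$ and $\mathcal G$. Therefore

$$W(0,0)=W(j,j),\qquad W(0,j)=W(j,0).$$

First add $t\Delta$ to the blocks $(0,j)$ and $(j,0)$ of $T=I\otimes T_\theta$. The logarithmic derivative of $D$ at $t=0$ is $-2\operatorname{tr}W(0,j)$. By Lemma 3, this function is analytic on $\mathbb D$. Only the unperturbed matrix needs to be admissible for this conclusion.

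Next add $t\Delta$ instead to the blocks $(0,0)$ and $(j,j)$. This multiplies $D$ by

$$d(z,t)=\det\big(I-t[W(0,0)+W(0,j)]\big)\,\det\big(I-t[W(0,0)-W(0,j)]\big).$$

This polynomial in $t$ has degree at most $4kn$. By Lemma 3, it is analytic in $z$ and has no zeros on $\mathbb D\times[0,t_0]$. Near $z=0$, the function $2\operatorname{tr}W(0,j)$ is a signed sum of its numbers $\tau_i$. Lemma 4 gives

$$|[z^q]\operatorname{tr}W(0,j)|\le\frac{Cq^2r_1^q}{1-\theta},\tag{16}$$

uniformly in $j$. Perturbing only the block $(0,0)$ gives (16) for $j=0$.

*Summing over heights.* By (8) and Lemma 5(1), the coefficient in (16) involves only heights $|h|_1\le q$. It is therefore unchanged if $\Lambda$ is replaced by $\mathbb Z^2$, and it vanishes for $|j|_1>q$. Summing over $j$ turns convolutions into products, so

$$\Big|[z^q]\operatorname{tr}\Delta^\sharp\bar{\mathcal G}\big(I-T_\theta^\sharp\bar{\mathcal G}\big)^{-1}\Big|\le\frac{Cq^4r_1^q}{1-\theta}.\tag{17}$$

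Here $\bar{\mathcal G}=\operatorname{diag}(\bar\Gamma_1,\bar\Gamma_2)$, and $\bar\Gamma_l$ is the sum (15) taken over all $x,y\in F_l$.

*Passing to the limit.* Keep $q$ and $\theta$ fixed, and refine the partition so that $\Pi\to I$ strongly. The left side of (17) involves finitely many matrix elements of products of bounded operators. Hence (17) holds on all of $L^2$, with $\psi=\xi1_{\{|\xi|\le q\}}$.

Each $C_{xy}$ is a contraction. The bound following (8) and the Schur test give $\|[z^i]\bar\Gamma_l\|\le C^i$. Replacing $\psi$ by $\xi$ thus changes the coefficient in (17) by at most $C^qe^{-q^2/5}$, which is absorbed in the right side.

Now $\Delta$ is the projection onto the linear functions. This subspace is invariant under $T_\theta$ and $C_{xy}$, which act on it as $\theta I$ and $U_l(x)U_l(y)'$. By Lemma 5(3), the restriction of $\bar\Gamma_l$ converges coefficientwise to $\Gamma_l(X_l)$ along the sequence of tiles. We obtain

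$$\Big|\frac{\partial}{\partial\theta}[z^q]\log\det\big(I-\theta^2\Gamma_1(X_1)\Gamma_2(X_2)\big)\Big|\le\frac{Cq^4r_1^q}{1-\theta}.$$

This derivative is a real polynomial in $\theta$ of degree at most $q$. Apply (M) using the set $[0,1-1/(4q^2)]$. It bounds the derivative by $Cq^6r_1^q$ on $[0,1]$. Integrating from $0$ to $1$ gives the same bound for $[z^q]\log\det(I-\Gamma_1(X_1)\Gamma_2(X_2))$. Since $r_1>r$ was arbitrary, this series converges on $\mathbb D$. ∎

#### Step 7. Completion of the proof

By (9) and Lemma 6, the eigenvalues of $\mathcal A(X)$ of modulus greater than $r$ depend, for $X\in\mathcal X$, only on the separate eigenvalues of $X_1$ and $X_2$.

Suppose that some $X\in\mathcal X$, of size $k$, has $\rho(\mathcal A(X))>r$. By continuity, we may assume that the eigenvalues of $X_l$ lie in $(a_l,b_l)$. Take a large $N$ for which our assumption holds, and write $L_l$ for $L_l^N$ or its restriction to $\mathbf 1^\perp$. Since $\nu_l$ has support $[a_l,b_l]$, we can select $k$ eigenvalues of $L_l$, counted with multiplicity, as close to those of $X_l$ as we wish. Substituting them in $X_l$ gives $\tilde X\in\mathcal X$ such that $\mathcal A(\tilde X)$ has an eigenvalue $s$ with $|s|>r$.

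Let $L_l(\tau_l)$ be obtained from $L_l$ by replacing its unselected eigenvalues by a vector of variables $\tau_l$, keeping the eigenvectors. It has the same eigenvalues as $\tilde X_l\oplus\operatorname{diag}\tau_l$. Hence

$$\det\big(sI-\mathcal A(L_1(\tau_1),L_2(\tau_2))\big)=0$$

whenever all entries of $\tau_l$ lie in $[a_l,b_l]$. This determinant is a polynomial in $(\tau_1,\tau_2)$, so it vanishes identically. In particular, $s$ is an eigenvalue of $\mathcal A(L_1,L_2)$, which contradicts $|s|>r$. ∎

### 7.4 Proof of Theorem 3

*Infinite cost.* Suppose that $X_1>0$ and that $\mathcal A(X)$ has an eigenvalue with $\operatorname{Re}s\ge0$. A corresponding left eigenvector has a nonzero $e$-component, since $A_\varphi$ is Hurwitz. Thus some initial state $(e(0),0)$ gives $v\notin L_2$. As $\zeta$ is the output of a stable filter driven by $e$, we have $e\notin L_2$ and $\mathcal J=\infty$. Together with Theorem 2, this proves part 3. It also shows that $c^*<\infty$ requires $\alpha^*<0$ for every $\varphi$.

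*The upper bound.* Suppose that $\alpha^*<0$ for every $\varphi$. Let $\mathcal Q$ be the weight in (3), extended by zero to $\zeta$. Lemma 1 gives

$$\gamma_\varphi(\omega)=\sup_{X\in\mathcal X}\big\|\mathcal Q^{1/2}(\mathrm i\omega I-\mathcal A(X))^{-1}\big\|.$$

The function $\delta(\mathrm i\omega)$ is positive and continuous in $(\omega,\varphi)$, and $\Xi$ is compact. Hence $\gamma_\varphi(\omega)\le C/(1+|\omega|)$ uniformly in $\varphi$. Plancherel's theorem gives the stated bound on $c^*$.

*Part 2.* We use approximate Gaussian eigenvectors, as in Harangi and Virág (2015). Let $X\in\mathcal X$ have size $k$. Diagonalize $X_l$ by an orthogonal matrix $O_l$, and choose polynomials $f_{li}$ for its eigenvalues as in (14). For independent standard Gaussian vectors $\eta_{li}\in\mathbb R^N$, put

$$Y_l=N^{-1/2}\big[f_{l1}(L_l^N)\eta_{l1},\ \dots,\ f_{lk}(L_l^N)\eta_{lk}\big]O_l' .$$

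All but $o(N)$ rows of $\sqrt N\,Y_l$ are standard Gaussian. All rows have bounded covariance, and rows at sufficiently distant vertices are independent. Chebyshev's inequality therefore gives, in probability,

$$Y_l'Y_l\to I,\qquad\|L_l^NY_l-Y_lX_l\|_F^2\le k\varepsilon^2+o(1).$$

It also shows that the empirical distribution of the rows converges to the Gaussian law, together with its second moments.

The quadratic Wasserstein distance between the two empirical distributions thus tends to zero. An optimal coupling of them can be taken to be a permutation, so $\|Y_1-PY_2\|_F\to0$ for suitable $P$. For large $N$, the near-isometry $Y_1$ then intertwines $X$ with $(L_1^N,PL_2^NP')$ up to $O(\varepsilon)$.

By variation of constants, the costs on a fixed time interval from the initial errors $e(0)$ and $(Y_1\otimes I)e(0)$ differ by $O(\varepsilon)$. The integrand in (3) is nonnegative. Let $\varepsilon\to0$, then let the time interval grow, and take the supremum over $e(0)$, $\varphi$ and $X$. This proves part 2.

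*Part 1.* The least constant in Problem 1 is at most $c^*$. Apply part 2 to the networks $L_l^N=a_lI+\frac14(b_l-a_l)\mathcal L_{\rm path}$, which satisfy the spectral bounds. This shows that the least constant equals $c^*$. We have shown that $c^*$ is finite exactly when $\alpha^*<0$ for every $\varphi$, so Theorem 1(3) completes the proof. ∎

### 7.5 Proof of Corollary 1

The deterministic sequences converge locally to the models of Section 2.1, and their eigenvalues on $\mathbf 1^\perp$ lie in the stated intervals. Theorem 2 applies.

Random $d$-regular graphs converge locally to the tree in probability. Their nontrivial adjacency eigenvalues have modulus at most $2\sqrt{d-1}+o(1)$ in probability (Friedman, 2008). Every subsequence has a further subsequence along which both properties hold almost surely. Applying Theorem 2 along these subsequences gives convergence in probability. ∎

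### 7.6 Proof of Theorem 4

The function $\delta$ is 1-Lipschitz and vanishes exactly on $\mathcal S$. The iteration therefore cannot pass a point of $\mathcal S$ on the line $\operatorname{Re}s=\sigma$. If there is no such point, its steps are bounded below and it reaches the stopping value. The set $\mathcal S$ is symmetric about the real axis, and the stopping value bounds the modulus of its points. The claim follows from Theorem 1. ∎
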